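# UNIVERSALITY OF MAXIMIZERS OF THE INFORMATION DIVERGENCE FROM AN EXPONENTIAL FAMILY

Claude

*Autonomous unpublished manuscript*

Every nonempty compact set defined by polynomial equations and weak inequalities over $\mathbb Q$ is shown to be, up to a rational change of coordinates, the set of all global maximizers of the information divergence from a finite exponential family with an integer statistic and the uniform reference measure. Deciding whether the maximum reaches a given level is complete for the existential theory of the reals. For local maximizers, universality occurs already in the independence model. Every nonempty compact real algebraic set over $\mathbb Q$ is, in the same sense, a union of connected components of the set of local maximizers of the multi-information. Either all variables can be ternary, their number depending on the set, or their number can be a fixed large constant, their ranges depending on the set.

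*Keywords:* relative entropy, exponential family, multi-information, infomax principle, universality, real algebraic sets, existential theory of the reals

*AMS Subject Classification:* 94A17, 62B10, 14P05, 68Q17

## 1. INTRODUCTION

A strictly positive measure $\nu$ on a finite set $Z$ and a statistic $f\colon Z\to\mathbb R^d$ give rise to the *exponential family* $\mathcal E=\mathcal E_{\nu,f}$. Its members are the probability measures (pm's) proportional to $z\mapsto e^{\langle\vartheta,f(z)\rangle}\nu(z)$, $\vartheta\in\mathbb R^d$. For the counting measure $\nu$ the family is denoted by $\mathcal E_f$. Let

$$D(P\|\nu)=\sum\nolimits_{z}P(z)\ln\frac{P(z)}{\nu(z)},\qquad D(P\|\mathcal E)=\inf\nolimits_{Q\in\mathcal E}D(P\|Q).$$

When $Z$ is a product of $k$ finite sets and $\mathcal E$ consists of the positive product pm's, $D(P\|\mathcal E)$ is the *multi-information*

$$I(P)=H(P_1)+\dots+H(P_k)-H(P), \tag{1}$$

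where $H$ is the Shannon entropy and $P_1,\dots,P_k$ are the marginals of $P$.

Motivated by infomax principles of learning, Ay [4] asked which pm's maximize $D(\cdot\|\mathcal E)$. Matúš [9] found the first order conditions. Rauh [12] and Alexandr and Hoşten [3] turned them into algorithms based on solving polynomial systems. Maximizers for particular families were described in [3, 5, 10]. The known conditions are restrictive: a maximizer is a truncation of its own projection to $\mathcal E$ and has at most $d+1$ points in its support. They suggest that the maximizers might admit a simple general description.

The results below show that they do not. By Theorem 3.1, any nonempty compact set given by polynomial equations and weak inequalities over $\mathbb Q$ occurs as the set of global maximizers for some $\mathcal E_f$ with an integer statistic. This determines all possible homeomorphism types of sets of maximizers. By Theorem 5.1, any nonempty compact algebraic set over $\mathbb Q$ occurs among the local maximizers of the multi-information itself, where no statistic can be designed. It suffices to take many ternary variables, or a fixed large number of variables with large ranges.

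Section 2 collects the tools. Global maximizers are treated in Section 3, and the complexity of the maximization is determined in Section 4. The theorem on multi-information is presented in Section 5 and proved in Section 6. Earlier work is discussed further in the remarks of Sections 3 and 5.

## 2. PRELIMINARIES

The support of a pm $P$ is denoted by $\mathsf s(P)$, and $\sum_z P(z)f(z)$ is called its mean. The word maximizer, when unqualified, refers to a global one. For the first assertion see [9, Section 2] and [12, Theorem A].

**Fact 2.1.** The divergence $D(P\|\mathcal E)$ is the maximum of $D(P\|\nu)-D(Q\|\nu)$ over the pm's $Q$ with the same mean as $P$. It is attained by the generalized rI-projection $\Pi$ of $P$, and equals $D(P\|\Pi)$. On $\mathsf s(\Pi)$, the function $\ln(\Pi/\nu)$ is an affine function of $f$.

**Fact 2.2.** [9, Theorem 5.1] A maximizer $P$ of $D(\cdot\|\mathcal E)$ is equal to its projection $\Pi$ conditioned on $\mathsf s(P)$.

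Let $\varphi(y)=y\ln|y|$, with $\varphi(0)=0$. For $v\in\mathbb R^Z$ with the positive and negative parts $v^+$, $v^-$ put

$$\Phi(v)=\sum\nolimits_z\varphi(v(z)),\qquad \|v\|=\tfrac12\sum\nolimits_z|v(z)|.$$

Let $K$ be the space of those $v$ for which $\sum_z v(z)$ and $\sum_z v(z)f(z)$ vanish. The next assertion is due to Rauh [12, Theorem 3]. A short proof is included for convenience.

**Fact 2.3.** Let $K\ne\{0\}$ and let $\beta$ be the maximum of $\Phi$ on $\{v\in K\colon\|v\|=1\}$. Then $\max D(\cdot\|\mathcal E_f)=\ln(1+e^\beta)$, and the maximizers are the positive parts of the vectors attaining $\beta$.

*Proof.* If $v\in K$ and $\|v\|=1$ then $v^+$ and $v^-$ are pm's with disjoint supports and the same mean, and $\Phi(v)=H(v^-)-H(v^+)$. The maximum of $H(Q)-H(v^+)$ over their mixtures $Q$ is $\ln(1+e^{\Phi(v)})$. By Fact 2.1, this is at most $D(v^+\|\mathcal E_f)$. Conversely, if $P$ is a maximizer then $\Pi\neq P$. By Fact 2.2, $\Pi$ is a mixture of $P$ and a pm $P'$ supported outside $\mathsf s(P)$. Hence, the equality takes place for $v=P-P'$. □

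For a real $2\times2$ table $\tau$ with the rows $(a,b)$ and $(c,d)$, let $|\tau|=a+b+c+d$ and

$$J(\tau)=\varphi(a)+\varphi(b)+\varphi(c)+\varphi(d)+\varphi(|\tau|)-\varphi(a+b)-\varphi(c+d)-\varphi(a+c)-\varphi(b+d).$$

**Fact 2.4.**

(i) $|J(\tau)|\leqslant 2(|a|+|b|+|c|+|d|)$.

(ii) If the entries are nonnegative then $J(\tau)\geqslant0$, with the equality if and only if $\det\tau=0$.

(iii) If $\tau$ tends to a table with positive entries then

$$J(\tau)=\frac{(\det\tau)^2}{2|\tau|^2}\Big[\frac1a+\frac1b+\frac1c+\frac1d+o(1)\Big].$$

Here (i) follows by three applications of the inequality $|\varphi(x+y)-\varphi(x)-\varphi(y)|\leqslant|x|+|y|$, familiar from [13]. For (ii) and (iii), note that $J(\tau)$ is the divergence of a nonzero table $\tau$ from the rank one table with the same margins. The entries of the two tables differ by $\pm\det\tau/|\tau|$, and Taylor's formula applies.

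A subset of $\mathbb R^n$ is called *basic* if it is the solution set of finitely many polynomial equations and weak inequalities with rational coefficients. It is *algebraic over $\mathbb Q$* if no inequalities are needed.

A set $Y$ is a *rational copy* of $X$ if there is a bijection $X\to Y$ with two properties. Its coordinates are rational functions over $\mathbb Q$ whose denominators do not vanish on $X$, and its inverse is the restriction of an affine mapping over $\mathbb Q$. This relation is transitive. The bijection is a homeomorphism, and the coordinates of corresponding points generate the same field.

The following normal form is a variant of those in [1, 2], where the expression of squares through reciprocals comes from.

**Lemma 2.5.** For $0<\delta\leqslant\frac14$, every compact basic set $X$ has a rational copy of the form

$$\{(t,u)\in A\colon\ t_ju_j=1,\ 1\leqslant j\leqslant m\} \tag{2}$$

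on which $|t_j-\frac12|<\delta$ for all $j$. Here $A\subseteq\mathbb R^m\times\mathbb R^m$ is a polyhedron defined over $\mathbb Q$, and it is an affine subspace if $X$ is algebraic over $\mathbb Q$.

*Proof.* Introduce a new coordinate for each intermediate result in an evaluation of the defining polynomials, using $4ab=(a+b)^2-(a-b)^2$. This gives a compact rational copy of $X$ whose defining conditions are affine in the coordinates and their squares. For a large integer $C$ replace each coordinate $y$ by

$$t=\tfrac12+\tfrac{y}{2C},\qquad t'=t+\tfrac1{2C},\qquad t''=2tt'$$

and by the reciprocals $u,u',u''$ of these numbers. All of $t,t',t''$ tend to $\frac12$ uniformly when $C$ grows. Given the reciprocity and the second equation, the third one is equivalent to the linear equation $u''=C(u-u')$. Both $y$ and $y^2$ are affine functions of $(t,t'')$ over $\mathbb Q$, so all the remaining conditions become affine. □

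## 3. GLOBAL MAXIMIZERS

**Theorem 3.1.** For every compact basic set $X$ there exist a finite set $Z$ and a statistic $f\colon Z\to\mathbb Z^d$ such that $D(\cdot\|\mathcal E_f)\leqslant\ln3$ and the set of pm's attaining $\ln 3$ is a rational copy of $X$.

*Proof.* By Lemma 2.5, it can be assumed that $X\subseteq[\frac14,4]^m$ is defined by $h$ equations of the form $x_ix_j=1$ and by finitely many inequalities $g(1,x_1,\dots,x_m)\geqslant0$. The $g$'s are linear forms in $x=(x_0,\dots,x_m)$ with integer coefficients. To each equation assign the table $\tau$ with the rows $(x_i,x_0)$ and $(x_0,x_j)$.

Put $N=72h+1$. Let the list $\mathcal L$ consist of the forms $g$, the forms $N(8x_i-x_0)$ and $N(8x_0-x_i)$ for $1\leqslant i\leqslant m$, and one more form determined by the identity

$$2\sum\nolimits_\tau|\tau|+\sum\nolimits_{\ell\in\mathcal L}\ell=Rx_0. \tag{3}$$

The positive integer $R$ is taken so large that this last form is nonnegative on $\{1\}\times[\frac14,4]^m$.

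Define a vector $v(x)$ by listing its coordinates:

- for each table $\tau$, its two row sums, its two column sums, the negatives of its four entries, and $-|\tau|$;
- for each $\ell\in\mathcal L$, the numbers $\ell(x)$ and $-\ell(x)$;
- the number $Rx_0$, and four times the number $-Rx_0/4$.

Let $Z$ index these coordinates. The mapping $x\mapsto v(x)$ is linear and injective, and the coordinates of $v(x)$ sum to zero. Let the components of $f$ be an integer basis of the orthogonal complement of its range. Then this range is $K$.

The three groups of coordinates contribute to $\Phi(v(x))$ by $-\sum_\tau J(\tau)$, by $0$ and by $2Rx_0\ln2$, respectively. Their contributions to $\|v(x)\|$ are at least $2\sum_\tau|\tau|$, exactly $\sum_\ell(\ell+2\ell^-)$, and at least $Rx_0$. Both bounds are tight if $x\geqslant0$. By (3),

$$\Phi(v(x))-\|v(x)\|\ln2\ \leqslant\ -\sum\nolimits_\tau J(\tau)-2\ln2\sum\nolimits_{\ell\in\mathcal L}\ell(x)^- , \tag{4}$$

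with the equality if $x\geqslant0$.

Suppose first that $x$ has a negative coordinate. Let $\pi$ be the largest of the negative parts of the numbers $a_i=8x_i-x_0$ and $b_i=8x_0-x_i$. Since $63x_0=a_i+8b_i$ and $63x_i=8a_i+b_i$, all coordinates of $x$ are at least $-\pi$. Further, $x_0\leqslant\pi$, either because $x_0<0$ or because $x_0=8x_i-a_i$ with $x_i<0$. Then $x_j=8x_0-b_j\leqslant9\pi$ for all $j\geqslant 1$. It follows that $\pi>0$ and, by Fact 2.4 (i), that $|J(\tau)|\leqslant72\pi$ for each table. Hence, the right-hand side of (4) is at most $(72h-N)\pi<0$.

If $x\geqslant0$ and $x\ne0$ then the right-hand side of (4) is nonpositive by Fact 2.4 (ii). It vanishes if and only if all tables are singular and all forms of $\mathcal L$ are nonnegative. This happens exactly when $x_0>0$ and $(x_1,\dots,x_m)/x_0\in X$.

Thus, $\Phi\leqslant\ln2$ on the unit sphere of $K$, with the equality precisely at the vectors $v(1,y)/2R$, $y\in X$. By Fact 2.3, $D(\cdot\|\mathcal E_f)\leqslant\ln3$, with the equality precisely at the pm's $v(1,y)^+/2R$. No coordinate of $v(1,y)$ changes its sign on $X$, so these pm's depend on $y$ affinely over $\mathbb Q$. The point $y$ is recovered from their coordinates $N(8y_i-1)/2R$. □

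**Corollary 3.2.** A topological space is homeomorphic to the set of maximizers of $D(\cdot\|\mathcal E)$ for some exponential family $\mathcal E$ on a finite set if and only if it is homeomorphic to a nonempty finite simplicial complex.

*Proof.* A simplicial complex on $n$ vertices is realized in $\mathbb R^n$ by the conditions $x\geqslant0$, $\sum_i x_i=1$, and $\prod_{i\in\sigma}x_i=0$ for the nonfaces $\sigma$. This is a compact basic set. Conversely, for any $\nu$ and $f$ the set of maximizers is nonempty and compact, by the continuity of $D(\cdot\|\mathcal E)$ [9]. It is definable in the real exponential field, which is o-minimal [14]. Hence, it can be triangulated [8, Chapter 8]. □

**Corollary 3.3.** For every real algebraic number $\alpha$ there is an integer statistic $f$ such that $D(\cdot\|\mathcal E_f)$ has a unique maximizer, and its probabilities generate the field $\mathbb Q(\alpha)$.

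*Proof.* The set $\{\alpha\}$ is basic. □

**Remark 3.4.** Rauh wrote the critical equations as the sum of a linear and a binomial ideal. He noted that such sums can be arbitrarily complicated in general, but hoped for general statements because the two ideals are closely related [12, Section 7]. By Theorem 3.1, this relation excludes no nonempty compact basic set, even for global maximizers. An earlier realization result is [12, Example 10], where a single prescribed pm is made a maximizer by building its probabilities into a real statistic.

**Remark 3.5.** The model for statements of this kind is the universality theorem of Mnëv [11]. A linear counterpart for three-way contingency tables is due to De Loera and Onn [7].

## 4. COMPLEXITY OF THE MAXIMIZATION

The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the real solvability of Boolean combinations of polynomial equations and inequalities with integer coefficients. It contains NP. All numbers below are encoded in binary.

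**Theorem 4.1.** Given a positive rational measure $\nu$, an integer statistic $f$ and a rational number $r>1$, the problem of deciding whether $\max D(\cdot\|\mathcal E_{\nu,f})\geqslant\ln r$ is $\exists\mathbb R$-complete. It remains so for the counting measure and $r=3$.

*Proof.* By [1], it is $\exists\mathbb R$-complete to decide whether a system of equations of the types $x_i=1$, $x_i+x_j=x_l$ and $x_ix_j=1$ has a solution in $[\frac12,2]^m$. The set of these solutions has the form assumed at the beginning of the proof of Theorem 3.1. The construction of $f$ given there takes polynomial time. This proves the hardness.

For the membership, consider the following conditions on two pm's $P,Q$ and positive numbers $s,y_0,\dots,y_d$:

- $P$ and $Q$ have the same mean, and $s\leqslant1/r$;
- for each $z$, either $Q(z)=0$ or $Q(z)=\nu(z)\,y_0\prod_{i=1}^d y_i^{f_i(z)}$;
- for each $z$, either $P(z)=0$ or $sP(z)=Q(z)$.

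If they hold then $\ln(Q/\nu)$ is affine in $f$ on $\mathsf s(Q)\supseteq\mathsf s(P)$. Therefore, $D(P\|\nu)-D(Q\|\nu)=-\ln s$, and $D(P\|\mathcal E)\geqslant\ln r$ by Fact 2.1. Conversely, if the maximum is at least $\ln r$ then a maximizer and its projection satisfy the conditions, by Facts 2.1 and 2.2. With auxiliary variables for reciprocals and repeated squares, the conditions have polynomial size. □

## 5. LOCAL MAXIMIZERS OF THE MULTI-INFORMATION

In this section $Z=Z_1\times\dots\times Z_k$. Local maximizers of the multi-information (1) are taken among all pm's on $Z$, with no constraint on supports or marginals.

**Theorem 5.1.** There is an absolute constant $k_0$ with the following property. For every nonempty compact set $X$ that is algebraic over $\mathbb Q$ there exist finite sets $Z_1,\dots,Z_k$ such that a union of connected components of the set of local maximizers of $I$ is a rational copy of $X$. The function $I$ is constant on this copy and strictly smaller at all other points of a neighborhood of it. Either one of the following requirements can be met:

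(i) each $Z_i$ has three elements, with $k$ depending on $X$;

(ii) $k$ is any prescribed number not smaller than $k_0$, with the sets $Z_i$ depending on $X$.

The proof is given in Section 6.

**Corollary 5.2.** Under either of the requirements (i) and (ii), the following hold.

(a) Every nonempty compact real algebraic set, in particular every closed smooth manifold, is homeomorphic to a union of connected components of the set of local maximizers of $I$ for some $Z$.

(b) Every real number field is generated by the probabilities of a strict local maximizer of $I$ for some $Z$.

*Proof.* For (b), let $X$ be the set of real roots of the minimal polynomial of a primitive element.

For (a), closed smooth manifolds are diffeomorphic to real algebraic sets by the Nash–Tognoli theorem [6, Chapter 14]. Let the given set be $\{p=0\}$, lying in the open ball of an integer radius $\rho$ around the origin. The equations $p(x)=0$ and $|x|^2+y^2=\rho^2$ define two disjoint copies of it. By Hardt's triviality theorem [6, Section 9.3] and the Tarski–Seidenberg principle, the coefficients of $p$ can be replaced by real algebraic numbers without changing the homeomorphism type of this solution set. Write the coefficients as polynomials over $\mathbb Q$ in a primitive element. Regard this element as a new variable, constrained by its minimal polynomial. The result is a compact set, algebraic over $\mathbb Q$, with an open and closed part homeomorphic to the given set. □

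**Remark 5.3.** The theorem concerns local maximizers, and in case (i) it has to. For variables with equal ranges the global maximizers form a finite set: they are the pm's under which the variables are uniform and determine each other [5].

**Remark 5.4.** The constant $k_0$ is at least three. Indeed, let $P$ be a local maximizer for two variables $\xi_1,\xi_2$. The second derivative of $I$ along $(1+\varepsilon g)P$ gives

$$\mathsf E\,g^2\leqslant\mathsf E\big[\mathsf E(g|\xi_1)^2\big]+\mathsf E\big[\mathsf E(g|\xi_2)^2\big]$$

for the functions $g$ on $\mathsf s(P)$ with $\mathsf E\,g=0$. Thus, $\mathsf E(g|\xi_1)=0$ forces $g$ to be a function of $\xi_2$. Two points of $\mathsf s(P)$ in one row are therefore alone in their columns, and symmetrically. The support splits into pieces, each within one row or one column, no two pieces sharing a row or a column. On such a support $I$ is the entropy of the masses of the pieces. Hence, a strict local maximizer is uniform on its support, and Corollary 5.2 (b) fails.

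The value of $k_0$ resulting from the proof is large and is not computed. Whether three variables suffice, and whether binary variables suffice in (i), is not decided here.

## 6. PROOF OF THEOREM 5.1

In Section 3 the equation $\det\tau=0$ was enforced by the term $-J(\tau)$. A table enters the multi-information naturally with the opposite sign. The main step is Lemma 6.2, in which tables of both signs are combined so that their sum is nonpositive and yet has the form of a multi-information.

A *system* is a finite set $S$ with surjective mappings $\xi_i\colon S\to Z_i$, $1\leqslant i\leqslant k$, that together separate points. The set $S$ is identified with a subset of $Z$. A *plateau* of the system is a nonempty set $M$ of pm's with the support $S$ such that $I$ is constant on $M$ and strictly smaller on $O\setminus M$, for some open neighborhood $O$ of $M$ among the pm's on $S$.

**Lemma 6.1.** A compact plateau $M$ is a union of connected components of the set of local maximizers of $I$ among all pm's on $Z$. In some neighborhood of $M$ among these pm's, $I$ is strictly smaller outside $M$ than on $M$.

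*Proof.* The first step is a uniform version of the infinite derivative in [9, Theorem 4.1]. A pm close to $P\in M$ can be written as $(1-\varepsilon)P'+\varepsilon P''$, where $\varepsilon\geqslant0$ is small, $P'$ is a pm on $S$ close to $P$, and $P''$ sits outside $S$. The marginals of $P$ are positive, so the marginal entropies are Lipschitz around $P$. Consequently,

$$I((1-\varepsilon)P'+\varepsilon P'')\leqslant I(P')+C\varepsilon+\varepsilon\ln\varepsilon$$

for a constant $C$. This gives the second assertion, and shows that $M$ consists of local maximizers.

Any local maximizer $Q$ is a critical point of $I$ among the pm's with its support, which means that $Q(z)/\prod_iQ_i(z_i)$ is constant on the support. For each support this condition defines a semialgebraic set, thus a finite union of connected smooth manifolds, and $I$ is constant on each of them. Hence, $I$ takes finitely many values at local maximizers. A local maximizer close enough to $M$ therefore has the same value as the points of $M$, and belongs to $M$. So $M$ is open and closed in the set of local maximizers. □

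A *scheme* on an affine space $A$ defined over $\mathbb Q$ consists of finitely many *atoms* $s$ and *blocks* $b$, incidence numbers $e(s,b)\in\{0,1,2\}$, affine functions $q_s$ on $A$ over $\mathbb Q$, and positive rational numbers $\kappa_s$. There is at least one block, and each block is incident with an atom. The *masses* of the blocks and the *defects* of the atoms are

$$w_b=\sum\nolimits_s e(s,b)\,q_s,\qquad \varepsilon_s=\ln\frac{q_s}{\kappa_s\prod_b w_b^{e(s,b)}} .$$

The scheme is *admissible* on a bounded relatively open set $\Omega\subseteq A$ if the following conditions hold.

(S1) The mapping $x\mapsto(q_s(x))_s$ is injective, and all $q_s$ are positive on the closure of $\Omega$.

(S2) The function $\sum_sq_s-\sum_bw_b$ is constant.

(S3) For some $c>0$, $\ \sum_sq_s\varepsilon_s\leqslant-c\sum_s\varepsilon_s^2$ on $\Omega$.

Its *zero set* consists of the points of $\Omega$ where all defects vanish.

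**Lemma 6.2.** For some $0<\delta\leqslant\frac14$ there is a scheme on $\mathbb R^3$, admissible on an open box, whose zero set is the arc

$$\Big\{\Big(t,\frac1t,\frac1{1-t}\Big)\colon\ \big|t-\tfrac12\big|<\delta\Big\}.$$

*Proof.* Denote the coordinates by $t,u,\bar u$, and put $\bar t=1-t$ and $y=t+u-2$. A bar stands for the involution that exchanges $(t,u)$ with $(\bar t,\bar u)$. The scheme has the blocks $T,U,W,Y,G_5,G_6$, the six atoms listed below, and the barred images of all of these. A block listed twice has the incidence number two.

| $s$ | $q_s$ | blocks | $\exp\varepsilon_s$ |
|---|---|---|---|
| 1 | $10(u-1)$ | $\bar T,\ U$ | $(u-1)/(\bar t u)$ |
| 2 | $2(u-1)$ | $Y,\ \bar U$ | $(u-1)/(y\bar u)$ |
| 3 | $2(4t-1)$ | $T,\ W$ | $(4t-1)/(t(4-u))$ |
| 4 | $2(5-4t-u)$ | $\bar T,\ W$ | $(5-4t-u)/(\bar t(4-u))$ |
| 5 | $5t+3u-8$ | $G_5,\ Y,\ T,\ \bar U,\ \bar U$ | $1/(yt\bar u^2)$ |
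| 6 | $10t-3u-8\bar u+18$ | $G_6,\ T,\ U$ | $1/(tu)$ |

The masses of $G_5$ and $G_6$ are $q_5$ and $q_6$, and

$$\begin{aligned}
w_T&=q_3+q_5+q_6+q_{\bar1}+q_{\bar4}=31t, & w_W&=q_3+q_4=2(4-u),\\
w_U&=q_1+q_6+q_{\bar2}+2q_{\bar5}=7u, & w_Y&=q_2+q_5=5y .
\end{aligned}$$

Hence, the last column is correct for suitable positive rational $\kappa_s$.

At the point $o=(\frac12,2,2)$ the six functions $q_s$ equal $10,2,2,2,\frac12,1$. The functions $q_1,q_{\bar1},q_3$ determine the coordinates. Thus, (S1) holds on small boxes around $o$. Since

$$q_1+q_2+q_3+q_4-w_T-w_U-w_W-w_Y=-36t-2,$$

the function in (S2) equals $-40$.

If $u=1/t$ and $\bar u=1/\bar t$ then $u-1=\bar t/t$ and $y=\bar t^{\,2}/t$, and all entries of the last column equal one. Conversely, $\varepsilon_6=\varepsilon_{\bar6}=0$ implies these two equations. The functions $t$, $tu-1$ and $\bar t\bar u-1$ are local coordinates at $o$, and the defects are smooth there. It follows that, near $o$,

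$$\sum\nolimits_s\varepsilon_s^2\leqslant C\big[(tu-1)^2+(\bar t\bar u-1)^2\big] \tag{5}$$

for a constant $C$.

Collecting equal logarithms, $\sum_sq_s\varepsilon_s$ is the sum of

$$12\varphi(u-1)+2\varphi(4t-1)+2\varphi(5-4t-u)-31\varphi(t)-7\varphi(u)-2\varphi(4-u)-5\varphi(y)$$

and its barred image. Consider the tables

$$\tau=\begin{pmatrix}t&\bar t\\ \bar t&y\end{pmatrix},\qquad \sigma=\begin{pmatrix}1&4t-1\\ u-1&5-4t-u\end{pmatrix},$$

for which

$$\begin{aligned}
J(\tau)&=\varphi(t)+2\varphi(\bar t)+\varphi(y)+\varphi(u)-2\varphi(u-1),\\
J(\sigma)&=\varphi(4t-1)+\varphi(u-1)+\varphi(5-4t-u)-4\varphi(t)-4\varphi(\bar t)-\varphi(u)-\varphi(4-u).
\end{aligned}$$

A comparison of coefficients gives

$$\sum\nolimits_sq_s\varepsilon_s=2J(\sigma)-5J(\tau)+2J(\bar\sigma)-5J(\bar\tau). \tag{6}$$

Here $\det\tau=tu-1$ and $\det\sigma=4(1-tu)$. At $o$, all entries of $\tau$ equal $\frac12$ and all entries of $\sigma$ equal $1$. By Fact 2.4 (iii), when the point tends to $o$,

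$$J(\tau)=(1+o(1))(tu-1)^2,\qquad J(\sigma)=(2+o(1))(tu-1)^2 .$$

Therefore, (6) is at most $-\frac12[(tu-1)^2+(\bar t\bar u-1)^2]$ near $o$. This and (5) imply (S3) on a small box centered at $o$. It remains to shorten its side in the direction of $t$ so that the box contains the whole arc above that side. □

**Lemma 6.3.** Let a scheme be admissible on $\Omega$, with a nonempty zero set $V$. Then there are a system with ternary variables and an injective affine mapping $x\mapsto P_x$ over $\mathbb Q$, from $A$ to the signed measures on $S$, such that $\{P_x\colon x\in V\}$ is a plateau. Moreover, each $q_s$ is a positive rational multiple of $x\mapsto P_x(F)$ for some $F\subseteq S$.

*Proof.* *Step 1: removal of double incidences.* Split each atom $s$ into two halves $s',s''$ with the functions $q_s/2$, and each block $b$ into $b',b''$. If $e(s,b)=1$, put $s'$ into $b'$ and $s''$ into $b''$. If $e(s,b)=2$, put both halves into both blocks. The two new blocks have the mass $w_b/2$, and each half of $s$ lies in $e(s,b)$ of them. After an adjustment of the constants $\kappa$, the halves inherit the defect of $s$, and admissibility persists. Thus, the blocks can be regarded as sets of atoms, and there are at least two of them.

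*Step 2: a variable for each block.* Take a rational number $C$ exceeding all $w_b$ on the closure of $\Omega$. For each block $b$ add a new atom $s_b$, lying in no block, with $q_{s_b}=C-w_b$. Put $\varepsilon_{s_b}=0$. By (S2), the sum of $q_s$ over all atoms is now a positive rational constant $\Theta$.

Let $\xi_b$ equal $1$ on $b$, $2$ on $s_b$, and $3$ elsewhere. Under the pm $q/\Theta$ its distribution is $(w_b,\,C-w_b,\,\Theta-C)/\Theta$. The last entry is a positive constant. Hence, for every atom $s$, old or new,

$$\frac{q_s/\Theta}{\prod_b\Pr[\xi_b=\xi_b(s)]}=\kappa'_s\,e^{\varepsilon_s}\quad\text{on }\Omega,$$

with positive rational constants $\kappa'_s$.

*Step 3: equalization of the constants.* Fix an integer basis of the space of vectors $(a_s)$ such that $\sum_sa_sq_s$ vanishes identically on $A$. Let $n$ be a positive integer not smaller than $3|a_s|$ for any entry of any basis vector. Choose positive multiples $n_s$ of $3n$ proportional to $\kappa'_s$.

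Split each atom $s$ into $n_s$ points. Let $S$ be the set of all these points, and let $P_x$ give the mass $q_s(x)/(\Theta n_s)$ to each point $z$ of $s$. Then the last assertion of the lemma holds, and

$$\frac{P_x(z)}{\prod_bP_x[\xi_b=\xi_b(z)]}=\kappa\,e^{\varepsilon_s(x)},\qquad x\in\Omega, \tag{7}$$

where $\kappa$ does not depend on $z$ or $x$.

*Step 4: balanced variables.* Let $L=\{P_x\colon x\in A\}$. Call a mapping $\zeta\colon S\to\{1,2,3\}$ *balanced* if each of its level sets has the mass $\frac13$ under every element of $L$. Any mapping that divides the points of each atom into three equal parts is balanced. Hence, the balanced mappings separate the points of $S$.

It is claimed that $L$ contains every signed measure $\mu$ under which all level sets of balanced mappings have the mass $\frac13$. Given two points of one atom, take an equal division that separates them. Exchanging their values keeps it balanced, so $\mu$ gives them the same mass. Next, given a basis vector $(a_s)$, modify an equal division by moving $a_sn_s/n$ points of each atom $s$ from the value $2$ to the value $1$, a negative number meaning the opposite move. This is possible by the choice of $n$, and the result is balanced. Therefore, $\sum_sa_s\mu(s)=0$, where $\mu(s)$ is the total mass of the atom $s$. It follows that the vector $(\mu(s))_s$ is in the linear span of the vectors $(q_s(x)/\Theta)_s$, $x\in A$. Since all these vectors have the sum one, it is in their affine hull. The claim follows.

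Write a pm on $S$ as $P=P_x+\Delta$, where $P_x$ is its orthogonal projection to $L$, and let $|\cdot|$ be the Euclidean norm. By the claim and the Pinsker inequality, there is $c_1>0$ such that

$$\sum\nolimits_{\zeta\text{ balanced}}\big[\ln3-H_P(\zeta)\big]\geqslant c_1|\Delta|^2. \tag{8}$$

*Step 5: the system.* Let $I_0(P)=\sum_bH_P(\xi_b)-H(P)$, and let $\varepsilon(x)$ be the vector of defects. By (7) and (S3), for some $c_2>0$,

$$I_0(P_x)=\ln\kappa+\tfrac1\Theta\sum\nolimits_sq_s\varepsilon_s\leqslant\ln\kappa-c_2|\varepsilon(x)|^2,\qquad x\in\Omega .$$

The coordinates of $\Delta$ sum to zero. By (7) again, the derivative of $I_0$ at $P_x$ in the direction $\Delta$ is $\sum_s\Delta(s)\varepsilon_s(x)$.

Let $O$ consist of the pm's $P_x+\Delta$ with $x\in\Omega$ and $|\Delta|<\rho$. For a small $\rho>0$ their coordinates are bounded away from zero, so the second derivatives of $I_0$ are bounded on $O$. Hence, on $O$,

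$$I_0(P_x+\Delta)\leqslant\ln\kappa-c_2|\varepsilon(x)|^2+C_1|\varepsilon(x)|\,|\Delta|+C_1|\Delta|^2 \tag{9}$$

for a constant $C_1$.

Let the system consist of the variables $\xi_b$ and $N$ copies of each balanced mapping. Its multi-information has a constant value $I^*$ on $\{P_x\colon x\in V\}$. By (8) and (9), on $O$,

$$I(P_x+\Delta)-I^*\leqslant-c_2|\varepsilon(x)|^2+C_1|\varepsilon(x)|\,|\Delta|-(Nc_1-C_1)|\Delta|^2 .$$

For a large $N$ the right-hand side is a negative definite form in $|\varepsilon(x)|$ and $|\Delta|$. It vanishes only if $x\in V$ and $\Delta=0$. □

*Proof of Theorem 5.1.* Let $\delta$ be as in Lemma 6.2. By Lemma 2.5, it can be assumed that $X$ has the form (2) with an affine subspace $A$. By Lemma 6.1, it suffices to construct a system with a plateau that is a rational copy of $X$.

(i) Take $m$ disjoint copies of the scheme of Lemma 6.2, the $j$th one in the coordinates $(t_j,u_j,\bar u_j)$. Restrict their union to the affine space $A\times\mathbb R^m$. The conditions (S1)–(S3) hold on the intersection of this space with the product of the $m$ boxes. The zero set consists of the points $(t,u,\bar u)$ with $(t,u)\in X$ and $\bar u_j=1/(1-t_j)$ for all $j$. It is a rational copy of $X$, and Lemma 6.3 applies.

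(ii) Apply Lemma 6.3 to a single copy of the scheme. This gives a system $S^\circ$ that does not depend on $X$. It has $k^\circ\geqslant2$ variables $\xi_i$, a multi-information $I^\circ$, and a plateau $\{P_t\colon|t-\frac12|<\delta\}$ with a neighborhood $O^\circ$. The atoms 3 and 1 provide sets $F,F'\subseteq S^\circ$ such that $P_t(F)$ and $P_t(F')$ are nonconstant affine functions over $\mathbb Q$ of $t$ and of $1/t$, respectively. Put $k_0=k^\circ+3$.

Let $A$ be given by $h\geqslant1$ equations. Substitute $u_j=1/t_j$, express each equation through $P_{t_j}(F)$ and $P_{t_j}(F')$, and clear the denominators. Remove negative coefficients by passing to the complements of $F$ and $F'$. Each equation then reads

$$P_{t_{j_1}}(F_1)+\dots+P_{t_{j_l}}(F_l)=p, \tag{10}$$

where $F_1,\dots,F_l\subseteq S^\circ$, repetitions are allowed, and $p$ is an integer. Since $X$ is nonempty, $0\leqslant p\leqslant l$. Let $n\geqslant1$ be an upper bound on all the lengths $l$.

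Let $\Gamma=\{1,\dots,m\}\times\mathbb Z_{2hn}$ and $S=\Gamma\times S^\circ$. The sets $\{\gamma\}\times S^\circ$ are called *cells*. The first $k^\circ$ variables on $S$ are $(\gamma,z)\mapsto(\gamma,\xi_i(z))$, and they separate points. Suppose that a pm $P$ on $S$ has a positive marginal $\lambda$ on $\Gamma$ and conditional pm's $P^\gamma\in O^\circ$. Such pm's form an open set $O$. The multi-information of the first $k^\circ$ variables is

$$(k^\circ-1)H(\lambda)+\sum\nolimits_\gamma\lambda(\gamma)\,I^\circ(P^\gamma). \tag{11}$$

It is maximal over $O$ exactly when $\lambda$ is uniform and $P^\gamma=P_{t_\gamma}$ for some numbers $t_\gamma$. Three further variables are now defined, and their uniformity is examined under pm's of this form.

The variable $\zeta_1$ has two values for each pair of cells $(j,r)$, $(j,r+1)$ with $r$ even. One is taken on $F$ in the first cell and on the complement of $F$ in the second cell. The other is taken on the rest of the two cells. The variable $\zeta_2$ is defined in the same way with $r$ odd. Both are uniform if and only if $t_{(j,r)}$ does not depend on $r$. Denote the common value by $t_j$.

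To define $\zeta_3$, divide the cells among the $h$ equations, giving each equation $2n$ cells $(j,r)$ for every $j$. The variable has two values for each equation (10). To define the first one, select among the cells of this equation $l$ distinct ones with the first indices $j_1,\dots,j_l$. The value is taken on the sets $F_1,\dots,F_l$ in these cells, and on $mn-p$ further whole cells of the equation. This is possible since $p\leqslant l\leqslant n$. The second value is taken on the rest of the $2mn$ cells. Both values have the probability $1/2h$ if and only if (10) holds.

The multi-information of all $k_0$ variables is the sum of (11) and the entropies of $\zeta_1,\zeta_2,\zeta_3$. Within $O$, these four summands reach their upper bounds simultaneously if and only if $\lambda$ is uniform and $P^{(j,r)}=P_{t_j}$ for a point $(t,u)\in X$. Since $X$ is nonempty, these pm's form a plateau. Their probabilities are rational functions of $t$ over $\mathbb Q$, while $t$ and $u$ are affine functions of the probabilities. Thus, the plateau is a rational copy of $X$. For $k>k_0$, add copies of $\zeta_1$. □
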